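# CONVEX MODELS OF HIGH ORDER FOR MULTIPLE EIGENVALUES OF SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the largest eigenvalue of a real symmetric $n\times n$ matrix $A^*$ has multiplicity $t$, where $2\le t<n$. Consider the following approximation problem: find a smooth, matrix convex function $G$, with values of the smallest possible size, such that the largest eigenvalues of $G(A)$ and $A$ differ by $O(\|A-A^*\|^s)$ for all symmetric $A$ near $A^*$. For $s=3$, the second derivative matrix used in Newton methods for eigenvalue optimization gives a solution of size $t$. We show that size $t$ is impossible for $s=4$. Nonetheless, every order can be reached with a size bounded independently of $n$. For each $s\ge5$ the least size is exactly $\min\{n,\binom{t+q-1}{q}\}$, where $q=\lceil s/4\rceil$. The construction uses symmetric tensors of degree $q$. The lower bound holds because convexity forces the eigenvectors of $G$ to inherit, approximately, the orthogonality of those of $A$. For a double eigenvalue, the best orders attainable with sizes $2,3,4,5,\ldots$ less than $n$ are $3,8,12,16,\ldots$.

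**Key words.** eigenvalue optimization, multiple eigenvalues, matrix convexity, tensor methods

**AMS subject classifications.** 15A18, 15A69, 65K10, 90C25

## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and let $\lambda_1(A)$ be the largest eigenvalue of $A\in\mathcal S^n$. If $A(x)$ depends affinely on $x\in\Re^m$, then

$$\min_x\ \phi(x),\qquad \phi(x)=\lambda_1(A(x)), \tag{1.1}$$

is a convex problem. At a solution, $\lambda_1$ often has a multiplicity $t$ which is greater than one but much less than $n$. Fast local methods exploit this by working with a $t\times t$ matrix, which represents $A(x)$ on the invariant subspace of its $t$ largest eigenvalues [9,10,12].

This reduction need not preserve convexity. Overton and Womersley [10, Section 5] exhibit two $t\times t$ second derivative matrices. The first, $\widehat M$, comes from exact differentiation of their matrix exponential formulation, and they show by an example that it can be indefinite even for affine $A(x)$. The second, $\widetilde M$, is only an approximation to the first, but it is positive semi-definite in the affine case, an observation they attribute to Fan. Either matrix gives quadratic convergence. We ask whether this conflict between accuracy and convexity is caused by the parameterization or is intrinsic. If it is intrinsic, how large must a reduced matrix be in order to be both convex and accurate?

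A function $G$ with values in $\mathcal S^N$ is *matrix convex* if $w^TGw$ is convex for every $w\in\Re^N$. Let $s\ge2$ be an integer. A *convex model of size $N$ and order $s$* at $A^*$ is a matrix convex $C^s$ function $G$, from a ball about $A^*$ in $\mathcal S^n$ into $\mathcal S^N$, such that

$$\lambda_1(G(A))=\lambda_1(A)+O(\|A-A^*\|^s). \tag{1.2}$$

Thus the order is the exponent in the error. Smoothness excludes the useless choice $G(A)=\lambda_1(A)$. Composing $G$ with any affine function $A(x)$ passing through $A^*$ gives a convex local approximation to (1.1), of the same form but of size $N$. Let $\nu(s)$ be the least size of a convex model of order $s$. The choice $G(A)=A$ shows that $\nu(s)\le n$. Write

$$d_q=\binom{t+q-1}{q}.$$

**THEOREM 1.** *Suppose that $\lambda_1(A^*)$ has multiplicity $t$, with $2\le t<n$. Then*

$$\nu(2)=\nu(3)=t,\qquad t<\nu(4)\le\min\{n,d_2\},$$

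*and*

$$\nu(s)=\min\{n,\ d_{\lceil s/4\rceil}\}\qquad\text{for every } s\ge5. \tag{1.3}$$

The conflict is therefore intrinsic: no smooth choice of orthonormal basis for the invariant subspace makes the $t\times t$ reduced matrix convex near $A^*$. Indeed, a $C^\infty$ convex model with zero error must have size at least $n$. On the other hand, one extra row and column raises the attainable order for a double eigenvalue from three to eight, however large $n$ may be. The only value which the theorem leaves undetermined is $\nu(4)$, when $t\ge3$ and $n\ge t+2$.

The case $t=1$ is known. Here $\lambda_1$ is smooth and convex, and Nesterov's regularized Taylor polynomials [8] give convex models of size one and every order. Doikov and Nesterov [4] extend that idea to composite functions whose smooth components are already convex. For a multiple eigenvalue, the available reductions lack one of the properties required here. The reduction of Shapiro and Fan [12] and the effective Hamiltonians of physics [1,2] are small and exact, but not convex. The higher-order cutting-plane models of [6] need not be convex either. Rayleigh–Ritz projections [7,13] are convex, and Stamm and Zeng [13] obtain arbitrarily high order by projecting onto the ranges of derivatives of the eigenprojection. However, the size then grows with the number of parameters. When all perturbations are allowed, the first derivatives already lead to the whole of $\Re^n$.

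## 2. Tensor Notation

As in [10], $[G_A(A)\Delta A]$ and $[G_{AA}(A)\Delta A\Delta A]$ denote first and second derivatives in the direction $\Delta A$. Matrix convexity means that the latter is always positive semi-definite. When a direction has been fixed, we use primes instead. The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the spectral norm for matrices; $\|\cdot\|_F$ is the Frobenius norm.

A tensor $w\in(\Re^t)^{\otimes q}$ is *symmetric* if it is unchanged by permutations of its $q$ factors. Such tensors form a space of dimension $d_q$, with inner product $\langle\cdot,\cdot\rangle$. After an orthonormal basis is chosen, a quadratic form on this space is a matrix in $\mathcal S^{d_q}$.

In Section 5, if $K$ is a matrix, possibly rectangular, $K_i$ means $K$ acting on the $i$th factor. Two facts are used repeatedly. Matrices acting on different factors commute. Also, if $w$ is symmetric, then $\|K_iw\|$ and $\|(K_i-K_j)w\|$ do not depend on the choice of the distinct indices $i,j$.

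## 3. The Invariant Subspace Formulation

After a shift and an orthogonal change of basis, we may assume that

$$A^*=\begin{bmatrix}0&0\\0&-D\end{bmatrix},\qquad H=A-A^*=\begin{bmatrix}E&B^T\\B&F\end{bmatrix},\qquad r=\|H\|_F, \tag{3.1}$$

where $E$ is $t\times t$ and $D$ is positive definite. We describe the invariant subspace as a graph, in the classical way [1,14]. Put

$$U=\begin{bmatrix}I\\X\end{bmatrix},\qquad L=E+B^TX.$$

The equation $AU=UL$ is equivalent to the Riccati equation

$$B+(F-D)X=XL. \tag{3.2}$$

By the implicit function theorem, (3.2) has an analytic solution $X=D^{-1}B+O(r^2)$ for small $r$. Since $L=O(r)$, its eigenvalues are the $t$ largest eigenvalues of $A$. Define

$$M=U^TU=I+O(r^2),\qquad S=U^TAU=ML=E+B^TD^{-1}B+O(r^3). \tag{3.3}$$

With $\lambda=\lambda_1(A)$, the matrix

$$W=\lambda M-S=U^T(\lambda I-A)U=M(\lambda I-L) \tag{3.4}$$

is positive semi-definite, singular, and $O(r)$. In particular,

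$$\lambda_1(A)=\max_{\|p\|=1}\ \frac{p^TSp}{1+\|Xp\|^2}. \tag{3.5}$$

Models of size $t$ are treated in the next section. In Section 5 we obtain models of higher order by expanding the denominator of (3.5), and in Section 6 we show that their size is optimal.

## 4. A Special Case

Consider the $t\times t$ function

$$G(A)=E+B^TD^{-1}B. \tag{4.1}$$

Its second derivative is the matrix $\widetilde M$ of [10, (5.25)], evaluated at $A^*$. It is matrix convex, and (3.3) and (3.5) show that it has order three. Neither its size nor, at this size, its order can be improved.

**THEOREM 2.** *Let $2\le t<n$. Every convex model has size at least $t$, and no convex model of size $t$ has order four.*

*Proof.* Let $G$ be a convex model. Let $k$ be the multiplicity of $\lambda_1(G(A^*))=0$, and let $\Phi(H)\in\mathcal S^k$ be the compression of $[G_A(A^*)H]$ to the corresponding eigenspace. Taking one-sided directional derivatives in (1.2) gives

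$$\lambda_1(\Phi(H))=\lambda_1(E).$$

Applying this to $\pm H$ shows that $\Phi(H)=0$ exactly when $E=0$. Thus $\Phi$ induces an injective linear map from $\mathcal S^t$ to $\mathcal S^k$, and $k\ge t$.

Now suppose that $G$ has size $t$ and order four. Then $G(A^*)=0$, and the induced map is a bijection preserving the largest and smallest eigenvalues. It therefore fixes $I$ and maps the positive semi-definite cone onto itself. Every linear automorphism of this cone is a congruence [11], so the map is an orthogonal similarity, which we may take to be the identity. Restricting attention to $F=0$, we have

$$G=E+G_2(E,B)+G_3(E,B)+O(r^4),$$

where $G_j$ is a homogeneous polynomial of degree $j$. By convexity, $G_2$ is positive semi-definite.

Let the largest eigenvalue $\alpha$ of $E$ be simple, with unit eigenvector $p$. The Schur complement formula gives $\lambda=\lambda_1(E+B^T(D+\lambda I)^{-1}B)$. Hence, as $\tau\downarrow0$,

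$$\tau^{-1}\lambda_1(A^*+\tau H)=\lambda_1\big(E+\tau B^TD^{-1}B-\tau^2\alpha B^TD^{-2}B\big)+O(\tau^3). \tag{4.2}$$

By (1.2), this must equal $\lambda_1(E+\tau G_2+\tau^2G_3)+O(\tau^3)$. The terms in $\tau$ give

$$p^TG_2(E,B)p=p^TB^TD^{-1}Bp. \tag{4.3}$$

For fixed $p$, this polynomial identity holds on an open subset of the linear space $\{(E,B):Ep\in\Re p\}$. It therefore holds whenever $p$ is any eigenvector of $E$.

Summing over a basis of eigenvectors shows that $G_2(E,0)$ has zero trace, so it is zero. Each nonnegative quadratic form $w^TG_2w$ thus vanishes on the subspace $B=0$, and consequently does not depend on $E$. Setting $E=0$ in (4.3) now gives $G_2=B^TD^{-1}B$. Comparing the terms in $\tau^2$ and extending the identity as before, we find that

$$p^TG_3(E,B)p=-(p^TEp)\,\|D^{-1}Bp\|^2 \tag{4.4}$$

for every unit eigenvector $p$ of $E$.

Fix a unit vector $z\in\Re^{n-t}$ and take $B=Dz\beta^T$, with $\beta\in\Re^t$. Let $R(E,\beta)$ be the part of $G_3$ which is linear in $E$ and quadratic in $\beta$. For an *arbitrary* unit vector $p$, let $\Psi$ be the third derivative at the origin of the convex function $(E,\beta)\mapsto p^TGp$.

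The second derivative of this function in a direction $\delta=(E,\beta)$ is nonnegative near the origin, and it vanishes at the origin if $\beta^Tp=0$. Therefore $\Psi(\cdot,\delta,\delta)=0$ for all such $\delta$. By polarization, $\Psi(\cdot,(E,0),(0,\beta))=0$ whenever $\beta^Tp=0$. Splitting a general $\beta$ into components parallel and orthogonal to $p$, we obtain

$$p^TR(E,\beta)p=\tfrac12(\beta^Tp)^2\,\Psi\big((E,0),(0,p),(0,p)\big).$$

For fixed $E$ and $\beta$, the quadratic form on the left is thus $O((\beta^Tp)^2)$ on the unit sphere. Hence $R(E,\beta)$ is a multiple of $\beta\beta^T$.

Choose $\beta=(1,\ldots,1)^T$ and $E=\mathrm{Diag}(1,\ldots,t)$. The diagonal entries of $R(E,\beta)$ are then all equal. By (4.4), however, they are $-1,\ldots,-t$. This is a contradiction. □

## 5. The General Case

Fix $q\ge2$. Truncating the geometric series for the denominator in (3.5) gives

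$$(p^TSp)\sum_{j=0}^{q-1}(-1)^j\|Xp\|^{2j}.$$

On the unit sphere this is a quadratic form in $p^{\otimes q}$. We extend it to all symmetric tensors, as one does in forming a Gram matrix for a polynomial, and then correct it.

Let $P=\mathrm{Diag}(I,0)$ and $Q=\mathrm{Diag}(0,I)$, partitioned as in (3.1), and set

$$T=\sum_{j=0}^{q-1}(-1)^j\,Q^{\otimes j}\otimes P^{\otimes(q-1-j)}.$$

Between symmetric tensors $\chi,\widetilde\chi\in(\Re^n)^{\otimes q}$, the order of the factors of an operator is immaterial. Writing $I=P+Q$ therefore produces a telescoping sum:

$$\langle\chi,(I\otimes T)\widetilde\chi\rangle=\langle\chi,\{P^{\otimes q}-(-1)^qQ^{\otimes q}\}\widetilde\chi\rangle. \tag{5.1}$$

For a symmetric tensor $w\in(\Re^t)^{\otimes q}$, define

$$\psi=U^{\otimes q}w,\qquad \xi=X^{\otimes q}w,\qquad \zeta=X^{\otimes q}L_1w,\qquad \rho=\|(L_1-L_2)w\|,$$

and

$$f=\langle\psi,(A\otimes T)\psi\rangle,\qquad g=f+(-1)^q\langle\xi,\zeta\rangle+\mu_1\rho^2+\mu_2r^2\rho^2. \tag{5.2}$$

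The positive constants $\mu_1,\mu_2$ will be chosen later. The function $g$ is a quadratic form in $w$, and its matrix $\overline G(A)\in\mathcal S^{d_q}$ is analytic in $A$.

The role of $\rho$ should be emphasized. It vanishes when $w=p^{\otimes q}$ and $p$ is an eigenvector of $L$, so it can supply curvature without spoiling accuracy. Its definition needs two tensor factors, so it has no analogue in Section 4.

**THEOREM 3.** *For any fixed $\mu_1,\mu_2>0$ and all sufficiently small $r$,*

$$\lambda_1(A)\le\lambda_1(\overline G(A))\le\lambda_1(A)+O(r^{4q+1}).$$

*Proof.* Let $Z=(U^{\otimes(q-1)})^T\,T\,U^{\otimes(q-1)}=I+O(r^2)$, and let $\|w\|=1$. Then $f=\langle w,(S\otimes Z)w\rangle$, while (5.1) gives

$$1=\langle w,(M\otimes Z)w\rangle+(-1)^q\|\xi\|^2.$$

Consequently, with $\lambda=\lambda_1(A)$,

$$\lambda-g=\langle w,(W\otimes Z)w\rangle+(-1)^q\langle\xi,X^{\otimes q}(\lambda I-L)_1w\rangle-(\mu_1+\mu_2r^2)\rho^2. \tag{5.3}$$

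Every term on the right vanishes if $w=p^{\otimes q}$ and $Wp=0$. This proves the first inequality.

For general $w$, put $\theta=\langle w,W_1w\rangle^{1/2}$. By (3.4),

$$\|(\lambda I-L)_1w\|\le\|W\|^{1/2}\theta=O(r^{1/2}\theta),$$

and so $\rho=O(r^{1/2}\theta)$ also. Since $W$ is positive semi-definite, (5.3) gives

$$\lambda-g\ge\{1-O(r)\}\theta^2-O(r^{2q+1/2})\,\theta\ge-O(r^{4q+1}).\qquad\square$$

We turn to the second derivative of $g$.

**THEOREM 4.** *The constants $\mu_1,\mu_2$ can be chosen so that, for all sufficiently small $r$,*

$$g''\ge-O(r^{4q-2}),$$

*uniformly over unit symmetric tensors $w$ and directions $\Delta A$ with $\|\Delta A\|_F=1$.*

*Proof.* Denote the blocks of $\Delta A$ by $\Delta E,\Delta B,\Delta F$, and put

$$\eta=\|X'_1w\|,\qquad\sigma=\|(L'_1-L'_2)w\|,\qquad J=\eta+\sigma+\rho.$$

We estimate each term of $g''$ using these quantities. Moving $L$ or $L'$ from the first factor to the second gives

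$$X'_1L_1w=O(r\eta+\rho),\qquad X'_1L'_1w=O(\eta+\sigma),\qquad X''_1L_1w=L_2X''_1w+O(\rho). \tag{5.4}$$

Since $L''=2\Delta B^TX'+B^TX''$, differentiating (3.2) twice yields

$$(D-F+XB^T)X''+X''L=2(\Delta F-X\Delta B^T)X'-2X'L'.$$

Apply this to the first factor of $w$. By (5.4),

$$\{(D-F+XB^T)_1+L_2\}X''_1w=O(J).$$

The operator in braces is $D_1+O(r)$ and has a bounded inverse. Hence

$$X''_1w=O(J),\qquad L''_1w=O(J),\qquad (XL)''_1w=O(J). \tag{5.5}$$

The product rule now gives

$$\psi'=O(\eta),\quad\psi''=O(J),\quad\xi'=O(r^{q-1}\eta),\quad\xi''=O(r^{q-2}J),\quad\zeta''=O(r^{q-1}J). \tag{5.6}$$

For the last estimate, write $\zeta=(XL)_1X_2\cdots X_qw$. In each term of $\zeta''$, either both derivatives fall on $(XL)_1$, or a differentiated $X_i$ with $i\ge2$ can be applied directly to $w$. Since $\xi=O(r^q)$, $\zeta=O(r^{q+1})$ and $\zeta'=O(r^q)$, it follows that

$$\langle\xi,\zeta\rangle''=O(r^{2q-1}J). \tag{5.7}$$

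Next consider

$$f''=2\langle\psi'',(A\otimes T)\psi\rangle+4\langle\psi',(\Delta A\otimes T)\psi\rangle+2\langle\psi',(A\otimes T)\psi'\rangle. \tag{5.8}$$

For any $t\times t$ matrix $K$, the tensor $K_1w$ lies within $\|(K_1-K_2)w\|$ of the symmetric tensor $q^{-1}\sum_iK_iw$. Thus, if $\chi$ is symmetric and $P^{\otimes q}\chi=0$, equation (5.1) implies

$$\langle\chi,(I\otimes T)U^{\otimes q}K_1w\rangle=O\big(\|\chi\|\,\|(K_1-K_2)w\|+r^q\|K\|\,\|Q^{\otimes q}\chi\|\big). \tag{5.9}$$

This applies to $\chi=\psi'$ and $\chi=\psi''$, because $P^{\otimes q}\psi$ is constant. In these cases $\|Q^{\otimes q}\chi\|$ is $\|\xi'\|$ and $\|\xi''\|$, respectively. Using $AU=UL$ and taking $K=L$, we see that the first term of (5.8) is $O(\rho J+r^{2q-1}J)$.

For the other two terms, let $\psi^{(i)}$ be obtained from $w$ by applying $U'$ to the $i$th factor and $\begin{bmatrix}I&0\end{bmatrix}^T$ to all the others. These tensors are mutually orthogonal, and

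$$\psi'=\sum_i\psi^{(i)}+O(r\eta),\qquad (U'\otimes U^{\otimes(q-1)})w=\psi^{(1)}+O(r\eta).$$

The operator $A^*\otimes T$ annihilates $\psi^{(i)}$ for $i\ge2$, and acts on $\psi^{(1)}$ as $-D$ on the first factor. With $\omega=\langle X'_1w,D_1X'_1w\rangle$, therefore, both

$$\langle\psi',(A\otimes T)\psi'\rangle\quad\text{and}\quad\langle\psi',(A\otimes T)(U'\otimes U^{\otimes(q-1)})w\rangle$$

equal $-\omega+O(r\eta^2)$.

Differentiating $AU=UL$ gives $\Delta A\,U=UL'+U'L-AU'$. We substitute this into the middle term of (5.8). The three parts are estimated by (5.9) with $K=L'$, by (5.4), and by the preceding calculation. The result is

$$\langle\psi',(\Delta A\otimes T)\psi\rangle=\omega+O(\eta\sigma+r^{2q-1}\eta+\eta\rho+r\eta^2).$$

Altogether,

$$f''=2\omega+O\big((\sigma+\rho)J+rJ^2+r^{2q-1}J\big). \tag{5.10}$$

Finally, $(\rho^2)'=O(\rho\sigma)$ and $(r^2)''=2$, so (5.5) gives

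$$(\rho^2)''=2\sigma^2+O(\rho J),\qquad (r^2\rho^2)''=2\rho^2+O(rJ^2). \tag{5.11}$$

Let $\gamma$ be the least eigenvalue of $D$. By (5.7), (5.10) and (5.11), there is a constant $c$, independent of $\mu_1,\mu_2$, such that

$$g''\ge\big\{2\gamma\eta^2+2\mu_1\sigma^2+2\mu_2\rho^2-c\sigma J-c(1+\mu_1)\rho J\big\}-c(1+\mu_2)rJ^2-cr^{2q-1}J.$$

The expression in braces is a quadratic form in $(\eta,\sigma,\rho)$. Choose $\mu_1$ so that it is positive definite on the subspace $\rho=0$, and then choose $\mu_2$ so that it is positive definite. For small $r$ and some $c_0>0$, we obtain

$$g''\ge c_0J^2-cr^{2q-1}J\ge-\frac{c^2}{4c_0}r^{4q-2}.\qquad\square$$

The remaining negative curvature is removed by Nesterov's device [8] of adding a power of the norm.

**THEOREM 5.** *For each $q\ge2$ there are a polynomial $G$ of degree $4q$, with values in $\mathcal S^{d_q}$, and constants $r_0,C>0$, such that on the ball $r\le r_0$ the function $G$ is matrix convex and*

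$$\lambda_1(A)\le\lambda_1(G(A))\le\lambda_1(A)+Cr^{4q}. \tag{5.12}$$

*The constants can be chosen uniformly for $D$ in a compact set of positive definite matrices.*

*Proof.* Let $G$ be the Taylor polynomial of $\overline G$ of degree $4q-1$, plus $\mu_3r^{4q}I$. Truncation changes values by $O(r^{4q})$ and second derivatives by $O(r^{4q-2})$, while $(r^{4q})''\ge4q\,r^{4q-2}$ in every unit direction. For large $\mu_3$, Theorems 3 and 4 give both conclusions. All the estimates are uniform in $D$, since $X$ is jointly analytic in $D$ and $H$. □

These models lead to a local method for (1.1). Let $x^*$ be a minimizer, and suppose that the multiplicity $t$ of $\lambda_1(A(x^*))$ is known, with $2\le t<n$.

**ITERATION 1.** *From a starting point $\widehat x$:*

1. *Form $\widehat A$ from a spectral decomposition of $A(\widehat x)$ by replacing each of the $t$ largest eigenvalues by $\phi(\widehat x)$.*
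2. *Construct the model $G$ of Theorem 5 at $\widehat A$.*
3. *Let $\overline x$ minimize the convex function $\lambda_1(G(A(x)))$ subject to $\|A(x)-\widehat A\|_F\le r_0$. Repeat, starting from $\overline x$.*

**THEOREM 6.** *Suppose that $A(x)$ is affine and that $\phi(x)\ge\phi(x^*)+c\|x-x^*\|^2$ near $x^*$, for some $c>0$. If $\widehat x$ is sufficiently close to $x^*$, then*

$$\|\overline x-x^*\|=O(\|\widehat x-x^*\|^{2q}).$$

*Proof.* The growth condition makes $A(x)$ injective, so the feasible set in Step 3 is compact. Eigenvalues are Lipschitz, so $\|A(x^*)-\widehat A\|_F=O(\|\widehat x-x^*\|)$, and $x^*$ is feasible. The usual majorization argument, applied to (5.12), gives

$$\phi(\overline x)\le\lambda_1(G(A(\overline x)))\le\lambda_1(G(A(x^*)))\le\phi(x^*)+O(\|\widehat x-x^*\|^{4q}).$$

Since $\phi$ is convex, this places $\overline x$ in the neighborhood where the growth condition holds, and the estimate follows. □

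No rank condition on the multiplicity constraint, and no strict complementarity, is needed here.

## 6. The Lower Bound

The exponent $4q$ has a simple explanation. If the vectors $(p,hz)$ and $(\widetilde p,h\widetilde z)$ are orthogonal and $h$ is small, the inner product of $p^{\otimes q}$ and $\widetilde p^{\otimes q}$ is of order $h^{2q}$. We shall see that, in any convex model, such a loss of orthogonality is bounded by the *square root* of the error. No assumption is made about the eigenvalue multiplicities of the model.

For $y=(p,z)$ and $\widetilde y=(\widetilde p,\widetilde z)$ in $\Re^t\times\Re^{n-t}$, write

$$b_h(y,\widetilde y)=p^T\widetilde p+h^2z^T\widetilde z,\qquad \mathcal D=\{y:\ 1\le\|p\|\le2,\ \|z\|\le1\}.$$

**THEOREM 7.** *Suppose that there is a convex model of size $N$ and order $s\ge5$. Then for each small $h>0$ there is a homogeneous polynomial map $w_h:\Re^n\to\Re^N$, of degree $4sN$, such that $\frac12\le\max_{\mathcal D}\|w_h\|\le O(1)$ and*

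$$w_h(y)^Tw_h(\widetilde y)=O(h^{s/2}) \tag{6.1}$$

*uniformly over $y,\widetilde y\in\mathcal D$ with $b_h(y,\widetilde y)=0$.*

*Proof.* Put $\epsilon=h^s$. For $y\in\mathcal D$, let $\beta=b_h(y,y)\in[1,5]$ and $u=\beta^{-1/2}(p,hz)$. Then $u$ is a unit vector and $A^*u=O(h)$. Define

$$A_u=(I-uu^T)A^*(I-uu^T)+h\,uu^T.$$

If $b_h(y,\widetilde y)=0$, the corresponding vectors $u,\widetilde u$ are orthogonal, and we also define

$$\Pi=uu^T+\widetilde u\widetilde u^T,\qquad A_\tau=(I-\Pi)A^*(I-\Pi)+\tau\Pi,\qquad0\le\tau\le h.$$

Let $\mathcal B$ be a ball about $A^*$ whose radius is a fixed multiple of $h$, large enough to contain every $A_\tau$ and every matrix within $h/2$ of some $A_u$.

We first replace the model by a polynomial. Let $\widehat G$ be its Taylor polynomial of degree $s-1$, plus

$$\{c_1h^{s-2}\|A-A^*\|_F^2-c_2h^s\}I.$$

Choose $c_1$, and then $c_2$, sufficiently large. On $\mathcal B$, the function $\widehat G$ is then matrix convex, it is bounded together with its first two derivatives, and

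$$\Gamma(A)=\lambda_1(A)I-\widehat G(A)$$

is positive definite with least eigenvalue $O(\epsilon)$.

We shall use the following consequence of rescaling and the equivalence of norms on a finite-dimensional space. If a polynomial of bounded degree is $O(\delta)$ on a ball of radius $h/2$, its $k$th derivatives are $O(\delta/h^k)$ within distance $O(h)$ of that ball.

Next we select an approximate null vector of $\Gamma(A_u)$ which depends polynomially on $y$. Since $\lambda_1(A_u)=h$, the entries of $\beta^{2s}\Gamma(A_u)$ are homogeneous polynomials of degree $4s$ in $y$. Let $Y(y)$ be the adjugate of this matrix. Diagonalizing $\Gamma(A_u)$ shows that

$$\|Y\Gamma(A_u)Y\|=\lambda_{\min}(\Gamma(A_u))\,\|Y\|^2.$$

Let $y_0$ maximize $\|Y\|$ on $\mathcal D$, let $a$ be a unit eigenvector for the largest eigenvalue of $Y(y_0)$, and set $v(y)=Y(y)a/\|Y(y_0)\|$. Then $v$ is homogeneous of degree $4s(N-1)$, and

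$$\max_{\mathcal D}\|v\|=1,\qquad v^T\Gamma(A_u)v=O(\epsilon). \tag{6.2}$$

Fix $y$, and let $\mathcal L_u$ be the linear space of symmetric matrices having $u$ as an eigenvector. On this space consider the polynomial

$$R(A)=\{(u^TAu)I-\widehat G(A)\}v.$$

Within distance $h/2$ of $A_u$, the vector $u$ belongs to the largest eigenvalue, so $R(A)=\Gamma(A)v$. On this ball $v^TR$ is nonnegative and concave, and hence at most twice its value at the center. Thus $v^TR=O(\epsilon)$ there. Since $\Gamma$ is positive definite and bounded, it also follows that $R=O(\epsilon^{1/2})$ there. The polynomial estimate now gives

$$v^TR(A)=O(\epsilon),\qquad v^T[\widehat G_{AA}(A)\Delta A\Delta A]v=O(\epsilon/h^2) \tag{6.3}$$

for all $A\in\mathcal L_u\cap\mathcal B$ and unit $\Delta A\in\mathcal L_u$.

The matrix in square brackets is positive semi-definite and bounded. Its product with $v$ is therefore $O(\epsilon^{1/2}/h)$. By polarization, the same is true of mixed second derivatives along $\mathcal L_u$. Define

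$$\overline v(y)=[\widehat G_A(A_u)\,uu^T]\,v(y).$$

Since $uu^T\in\mathcal L_u$, integration along a segment gives

$$[\widehat G_A(A)\,uu^T]\,v=\overline v+O(\epsilon^{1/2}),\qquad A\in\mathcal L_u\cap\mathcal B. \tag{6.4}$$

Also, $v-\overline v$ is the derivative of $R$ at $A_u$ in the direction $uu^T$, so

$$v-\overline v=O(\epsilon^{1/2}/h). \tag{6.5}$$

Now let $b_h(y,\widetilde y)=0$. Both $u$ and $\widetilde u$ belong to the largest eigenvalue $\tau$ of $A_\tau$. By (6.3) and the Cauchy–Schwarz inequality for $\Gamma(A_\tau)$,

$$v(\widetilde y)^T\{\tau I-\widehat G(A_\tau)\}v(y)=O(\epsilon),\qquad0\le\tau\le h.$$

The derivative of this polynomial in $\tau$ is $O(\epsilon/h)$. Evaluating that derivative by means of (6.4), once for $u$ and once for $\widetilde u$, gives

$$v(\widetilde y)^T\overline v(y)+\overline v(\widetilde y)^Tv(y)-v(\widetilde y)^Tv(y)=O(\epsilon^{1/2}).$$

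The left-hand side equals

$$\overline v(\widetilde y)^T\overline v(y)-\{\overline v(\widetilde y)-v(\widetilde y)\}^T\{\overline v(y)-v(y)\}.$$

By (6.5), the last product is $O(\epsilon/h^2)$, which is $O(\epsilon^{1/2})$ because $s\ge4$. Hence $\overline v(\widetilde y)^T\overline v(y)=O(h^{s/2})$.

The map $w_h=\beta^{2s}\overline v$ is a homogeneous polynomial of degree $4sN$ and satisfies (6.1). The bounds on its norm follow from (6.2) and (6.5). □

It remains to bound the dimension of the range of such a map. The following statement is proved in the Appendix.

**THEOREM 8.** *Let $2\le t<n$ and $q\ge1$. Let $w_h:\Re^n\to\Re^N$ be homogeneous polynomial maps of a fixed positive degree, converging to $w_0\ne0$ along a sequence $h\downarrow0$. Suppose that $w_h(y)^Tw_h(\widetilde y)=o(h^{2q})$ uniformly over $y,\widetilde y\in\mathcal D$ with $b_h(y,\widetilde y)=0$. Then $N\ge\min\{n,d_{q+1}\}$.*

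*Proof of Theorem 1.* The upper bounds come from (4.1), Theorem 5, and the choice $G(A)=A$. The lower bounds for $s\le4$ are given by Theorem 2.

For $s\ge5$, put $q=\lceil s/4\rceil-1$, so that $q\ge1$ and $s/2>2q$. The maps in Theorem 7 have a subsequence converging to a nonzero limit. Theorem 8 then gives $N\ge\min\{n,d_{\lceil s/4\rceil}\}$. □

## 7. Concluding Remarks

The models of Theorem 5 can be used with every affine family, but the lower bounds concern models valid for all symmetric perturbations. Particular families may admit smaller ones. For example, suppose that the block $\Delta B$ has rank $t$ for every nonzero direction $\Delta x$. By (3.3), the exact reduced matrix $M^{-1/2}SM^{-1/2}$ then has positive definite second derivatives at $A^*$, and so is locally matrix convex in $x$.

The form of (1.2) also matters. The Schur complement $E-\omega I+B^T(\omega I+D-F)^{-1}B$ is jointly convex in $(A,\omega)$ and describes the inequality $\lambda_1(A)\le\omega$ exactly near $(A^*,0)$, but it contains $\omega$ nonlinearly. Theorem 1 measures the cost of a convex description $G(A)\preceq\omega I$ in which $\omega$ is isolated, as it is in the formulation of [10].

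Theorem 6 concerns only the order of convergence. The Taylor coefficients of $X$ can be generated from (3.2) by repeated solves with the single matrix $D$, but we make no claim that Iteration 1 is cheaper in practice than Newton's method. Finally, we have not determined whether $\nu(4)=\min\{n,d_2\}$ when $t\ge3$ and $n\ge t+2$.

## Appendix

We prove Theorem 8. The rigidity of maps which preserve orthogonality exactly goes back to Uhlhorn [15]; see [5] for local holomorphic maps. Here we need to exploit the rate at which orthogonality fails. We use the following theorem of D'Angelo and Lebl [3, Theorem 2.1].

*If $f_1,\ldots,f_N$ are polynomials on $\mathbb C^t$ and $\sum_i|f_i(p)|^2$ is a nonzero multiple of $\|p\|^{2d}$, as a polynomial in $p$ and its conjugate, then $N\ge\binom{t+d-1}{d}$.*

Assume that $N<n$. Let $e$ be the degree of the maps, and put $K_h(y,\widetilde y)=w_h(y)^Tw_h(\widetilde y)$. We allow complex arguments, without conjugation. The aim is to show that $(p^T\widetilde p)^{q+1}$ divides $K_0$.

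Write $\widetilde y=(\tau,\xi)$, where $\tau=\widetilde p_1$. If $p_1\ne0$, the equation $b_h=0$ reads

$$\tau=\ell_h(y;\xi):=-\frac1{p_1}\Big\{\sum_{i=2}^tp_i\widetilde p_i+h^2z^T\widetilde z\Big\}. \tag{A.1}$$

After this substitution, $p_1^eK_h$ is a polynomial of bounded degree in $(y,\xi)$. It is $o(h^{2q})$ on a fixed real open set, namely one on which $y$ and $\widetilde y$ are close to $\frac32$ times the first and second coordinate vectors. Its coefficients are therefore $o(h^{2q})$. Consequently

$$K_h\big(y,(\ell_h(y;\xi),\xi)\big)=o(h^{2q}) \tag{A.2}$$

uniformly for bounded *complex* $y,\xi$ with $p_1$ bounded away from zero.

Fix a real $y=(p,z)$ with $p_1\ne0$ and $w_0(y)\ne0$, and put $k_h=K_h(y,\cdot)$. Since $k_0(y)>0$, the polynomial $k_0$ has only finitely many linear factors, up to scale. We can thus choose $\theta>0$ so that the closed complex ball of radius $q\theta$ about $y$ has three properties:

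1. The first coordinate does not vanish on it.
2. If $(\widehat p,\widehat z)$ lies in it and $\widehat p^T\widetilde p$ divides $k_0(\widetilde y)$, then $\widehat p$ is proportional to $p$.
3. No two distinct points in it differ by a scalar factor which is an $e$th root of unity.

Because $N<n$, the complex algebraic set $\{\widehat y:w_h(\widehat y)=w_h(y)\}$ has an irreducible component of positive dimension through $y$. Such a component is connected and unbounded. It therefore contains points $y_h^j$ with $\|y_h^j-y\|=j\theta$, for $j=0,\ldots,q$.

Pass to a subsequence along which $y_h^j\to y^j$. The limits are distinct, and $w_0(y^j)=w_0(y)\ne0$. By homogeneity and property 3, no two of them are proportional. It follows from (A.1) that the linear forms $\ell_h^j=\ell_h(y_h^j;\cdot)$ satisfy

$$\|\ell_h^i-\ell_h^j\|\ge ch^2,\qquad i\ne j, \tag{A.3}$$

for some $c>0$. Since $k_h=K_h(y_h^j,\cdot)$, equation (A.2) gives

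$$k_h(\ell_h^j(\xi),\xi)=o(h^{2q}). \tag{A.4}$$

Letting $h\to0$ and using property 2, we see that all the forms $\ell_h^j$ have the same limit, $\ell=\ell_0(y;\cdot)$.

Pass to a further subsequence along which the differences in (A.3), scaled to unit norm, converge. Take $\xi$ outside the kernels of their limits. The $q+1$ nodes $\ell_h^j(\xi)$ then tend to $\ell(\xi)$, and their mutual distances are at least a positive multiple of $h^2$.

By (A.4), the divided difference of $k_h(\cdot,\xi)$ on the first $j+1$ nodes is $o(h^{2q-2j})$, which tends to zero for $j\le q$. It also tends to $\partial_\tau^jk_0(\ell(\xi),\xi)/j!$. Hence $K_0$ and its first $q$ derivatives with respect to $\widetilde p_1$ vanish at $(y,(\ell(\xi),\xi))$.

As $y$ and $\xi$ vary, these points are Zariski dense in the hypersurface $p^T\widetilde p=0$. The polynomial $p^T\widetilde p$ is irreducible because $t\ge2$, and it does not divide its own derivative $p_1$ with respect to $\widetilde p_1$. Therefore $(p^T\widetilde p)^{q+1}$ divides $K_0$.

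Finally, choose a real $z$ for which $w_0(\cdot,z)$ is not identically zero. Set $\widetilde z=z$, and let $\widetilde p$ be the complex conjugate of $p$. Since $w_0$ has real coefficients, $K_0$ becomes $\|w_0(p,z)\|^2$. This is a sum of $N$ squared moduli of polynomials and a nonzero multiple of $\|p\|^{2(q+1)}$. The theorem of D'Angelo and Lebl gives $N\ge d_{q+1}$. □

## REFERENCES

[1] C. Bloch, *Sur la théorie des perturbations des états liés*, Nuclear Physics, 6 (1958), pp. 329–347.

[2] S. Bravyi, D. DiVincenzo, and D. Loss, *Schrieffer–Wolff transformation for quantum many-body systems*, Annals of Physics, 326 (2011), pp. 2793–2826.

[3] J. D'Angelo and J. Lebl, *Pfister's theorem fails in the Hermitian case*, Proceedings of the American Mathematical Society, 140 (2012), pp. 1151–1157; arXiv:1010.3215.

[4] N. Doikov and Yu. Nesterov, *High-order optimization methods for fully composite problems*, SIAM Journal on Optimization, 32 (2022), pp. 2402–2427.

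[5] Y. Gao and S.-C. Ng, *Local orthogonal maps and rigidity of holomorphic mappings between real hyperquadrics*, arXiv:2110.04046, 2021.

[6] B. Gebken and M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, arXiv:2603.23236, 2026.

[7] F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels, *A subspace method for large-scale eigenvalue optimization*, SIAM Journal on Matrix Analysis and Applications, 39 (2018), pp. 48–82.

[8] Yu. Nesterov, *Implementable tensor methods in unconstrained convex optimization*, Mathematical Programming, 186 (2021), pp. 157–183.

[9] M. Overton, *On minimizing the maximum eigenvalue of a symmetric matrix*, SIAM Journal on Matrix Analysis and Applications, 9 (1988), pp. 256–268.

[10] M. Overton and R. Womersley, *Second derivatives for optimizing eigenvalues of symmetric matrices*, SIAM Journal on Matrix Analysis and Applications, 16 (1995), pp. 697–718.

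[11] H. Schneider, *Positive operators and an inertia theorem*, Numerische Mathematik, 7 (1965), pp. 11–17.

[12] A. Shapiro and M. Fan, *On eigenvalue optimization*, SIAM Journal on Optimization, 5 (1995), pp. 552–569.

[13] B. Stamm and Z. Zeng, *Model order reduction for parametric Hermitian eigenvalue problems: Local high-order approximation with Taylor-reduced basis method*, arXiv:2603.14620, 2026.

[14] G. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Review, 15 (1973), pp. 727–764.

[15] U. Uhlhorn, *Representation of symmetry transformations in quantum mechanics*, Arkiv för Fysik, 23 (1963), pp. 307–340.
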